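# An Exact Distributed Algorithm for Fair Resource Allocation with a Data-Independent Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair resource allocation, $I$ users are assigned to $J$ items so as to minimize a linear cost plus a convex fairness term, and the users are coupled through $d$ resource and fairness rows. The distributed primal-dual algorithm of Chen, Lu, Shan, Yang, and Zhou has a gap of order $1/N$ after $N$ communication rounds. We give a randomized algorithm that finds an exact solution, with the same order of message length and of work per round at the nodes. Its round bound does not depend on the numerical data, the regularizer, or the number of nodes. The bound is polynomial in $d$, $J$ and $\log I$ when each item involves a bounded number of rows, and it is $I^{o(1)}$ for arbitrary data with $d+J=I^{o(1)}$. Feasibility suffices for finding an optimal allocation with constant probability. When Lagrange multipliers exist, the algorithm also computes them and certifies optimality. The results assume exact real arithmetic and do not count the computation at the central node, which is not polynomially bounded.

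**Keywords.** Distributed computation; Finite termination; Helly's theorem; Random sampling; Resource allocation problem.

## 1. Introduction

Resource allocation problems (RAPs) arise when impressions are matched to advertisers, jobs to machines, or loans to lenders. The decision maker often cares about how evenly the outcome is spread as well as about its cost. Chen, Lu, Shan, Yang, and Zhou [9] modeled this by

$$\min_{\{\mathbf x_i\in\Delta\}_{i\in\mathbb I}}\Big\{\alpha\sum_{i}\mathbf c_i^\top\mathbf x_i+\beta h\Big(\sum_i\mathfrak R_i^\top\mathbf x_i-\mathbf p\Big)\ \text{ s.t. }\ \sum_iM_i^\top\mathbf x_i\le\mathbf b\Big\}.\tag{1.1}$$

Here $\mathbb I=\{1,\dots,I\}$ indexes the users, $\Delta\subset\mathbb R^J$ is the unit simplex over the items, $M_i\in\mathbb R^{J\times K}$, $\mathfrak R_i\in\mathbb R^{J\times T}$, $\alpha,\beta\ge0$, and $h$ is closed, proper and convex. The users interact only through $d:=K+T$ *coupling rows*. In applications, $I$ is much larger than $J$ and $d$, and the user data are stored on $m$ nodes.

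The Bregman primal-dual hybrid gradient algorithm (B-PDHG) of [9] exchanges $O(d)$ numbers per round between each node and a central node. By [9, Theorem 4.1], under a Slater condition its ergodic primal-dual gap is $O(1/N)$ after $N$ rounds. The constant depends on the norms of the data and of the multipliers. Cutting plane methods converge faster when $d$ is small, but their bounds still grow with the accuracy or with a condition number. We ask whether (1.1) can be solved exactly in a number of rounds that depends only on its dimensions and grows slowly with $I$.

Put $\Lambda:=(d+J)\ln(3I)$. Our contributions are the following.

(1) For every feasible instance, a randomized algorithm finds an exact solution with probability at least $7/10$. If each item involves at most $q$ coupling rows, it takes $\Lambda^{O(q^4)}$ rounds. Both test problems of [9] have $q\le3$.

(2) Without sparsity, $I^{1/k}\Lambda^{O(k)}$ rounds suffice for every integer $k\ge1$, and only $\Lambda^{O(k)}$ of them require a pass over the local data.

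(3) If a saddle point exists, as it does under the assumptions of [9], a certified saddle point is found in the same expected number of rounds. The gap is then zero.

(4) Deterministic methods that only observe aggregated best responses to prices need $\Omega(I/m)$ rounds to find an exact multiplier, even for $d=1$.

These results concern communication and the work at the nodes, in exact real arithmetic. The central node solves convex subproblems exactly and enumerates exponentially large sets, so we claim no improvement in running time.

Section 2 discusses earlier work, and Section 3 gives a geometric reformulation. Section 4 presents the algorithm and its guarantees, Section 5 applies them, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related Work

**2.1. Fairness in RAPs.** Max-min and proportional fairness were compared in [4], and fairness regularizers for online allocation were studied in [3]. As in [9], we consider the offline problem with a general convex regularizer.

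**2.2. Approaches for RAPs.** The rate in [9] is of the type established in [7]. For bilinear games between a ball and one simplex, $\tilde O(\varepsilon^{-2/3})$ matrix-vector products give accuracy $\varepsilon$ [15], and this is nearly optimal for deterministic methods [16]. Cutting plane methods for the dual need on the order of $d\log(1/\varepsilon)$ rounds, up to data-dependent factors inside the logarithm [23], and they allow primal recovery [20]. The exact oracle algorithm for linear programs in [12] depends on a condition number. Dantzig–Wolfe decomposition [13] is finite, but it is subject to Proposition 4.1 below.

**2.3. Exact Algorithms in Low Dimension.** Prune-and-search [18, 24] solves the linear case of (1.1) in linear time for fixed $d$, with a dependence on $d$ that is at least exponential. Polynomial dependence is known for the special case of transportation problems [22].

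Clarkson's reweighting algorithm [11] has streaming and distributed versions [1, 8], and related protocols decide whether two convex hulls meet [6, 14]. These do not apply directly here, since the dual of (1.1) has one epigraph variable per user. One could apply them with one variable per node. The number of rounds would then grow with $m$, and each node would have to handle the up to $(IJ)^{O(d)}$ vertices of its aggregate polytope.

To our knowledge, no earlier round bound for (1.1), with linear node work per round and arbitrary $m$, is data-independent, polynomial in $d$ and $J$, and of order $I^{1/k}$ for arbitrary fixed $k$. Our new step is a reduction of exact optimization to learning from counterexamples. The tools that we borrow are:

- weight doubling [11] and the Helly argument for centerpoints [21];
- sampled simplices [10, 19] and their use as partial classifiers [6];
- halving [17] and weighted copies of a learner [2];
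- recursion on hyperplanes [18] and facial reduction [5].

## 3. Notation and Problem Reformulation

**3.1. Notation.** We assume $I,J\ge2$ and $d\ge1$, and set $D:=d+2$. The support function of a polytope $P$ is $\varphi_P(\mathbf z):=\max_{\mathbf u\in P}\langle\mathbf z,\mathbf u\rangle$. For an integer $q\ge1$, the instance is *$q$-sparse* if, for each item $j$, there is a set of at most $q$ coordinates outside which row $j$ of $(M_i,\mathfrak R_i)$ vanishes for all $i$. Every instance is $d$-sparse.

In one *round*, the central node sends $O(d)$ numbers to each node. Each node performs $O(Jd)$ arithmetic operations, comparisons and random draws per user, and returns $O(d)$ numbers. Our nodes return only sums over their users and the data of single users, so no information is packed into digits.

To draw a user with probability proportional to locally stored weights, the central node collects the total weight of each node and draws a node. That node draws a user and sends its data. This takes $O(J)$ rounds.

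**3.2. Problem Reformulation and the Assumption.**

**Assumption 3.1.** Problem (1.1) has a feasible point with finite objective value.

The Lagrangian used in [9] is

$$L(X,\mathbf y,\eta,\gamma)=\sum_i(\alpha\mathbf c_i+M_i\eta-\mathfrak R_i\gamma)^\top\mathbf x_i+\beta h(\mathbf y)+(\mathbf y+\mathbf p)^\top\gamma-\mathbf b^\top\eta,\qquad\eta\ge0.$$

To break ties, the nodes draw independent uniform integers $\xi_{ij}\in\{1,\dots,20(IJ^2)^D\}$. Define

$$\mathbf w_{ij}:=(\alpha c_{ij},\ \text{row $j$ of }M_i,\ \text{row $j$ of }\mathfrak R_i,\ \xi_{ij})\in\mathbb R^D.$$

For $\mathbf u=(u_1,\mathbf u',\mathbf u'',u_D)$ partitioned in the same way, let $F(\mathbf u):=u_1+\beta h(\mathbf u''-\mathbf p)$ if $\mathbf u'\le\mathbf b$, and $F(\mathbf u):=+\infty$ otherwise. Problem (1.1) is then the minimization of $F$ over

$$Z:=\sum_i\operatorname{conv}\{\mathbf w_{ij}:j\in\mathbb J_i\},\tag{3.1}$$

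where initially $\mathbb J_i=\{1,\dots,J\}$.

Write $\mathbf u\prec\mathbf v$ if $(F(\mathbf u),u_1,\dots,u_D)$ is lexicographically smaller than $(F(\mathbf v),v_1,\dots,v_D)$. Since $F$ is lower semicontinuous, every nonempty compact set has a $\prec$-least point. Let $\mathbf u^*$ be that of the initial $Z$.

The algorithm shrinks the sets $\mathbb J_i$ and a subspace $\mathcal L$, initially $\mathbb R^D$, while keeping

$$\mathbf u^*\in Z,\qquad \mathbf w_{ij}-\mathbf w_{ij'}\in\mathcal L\quad(i\in\mathbb I,\ j,j'\in\mathbb J_i).\tag{3.2}$$

An *assignment* $\sigma$ selects one item $\sigma_i\in\mathbb J_i$ per user. Given $\sigma$, put

$$\mathbf u^\sigma:=\sum_i\mathbf w_{i\sigma_i},\quad Z_i:=\operatorname{conv}\{\mathbf w_{ij}-\mathbf w_{i\sigma_i}:j\in\mathbb J_i\},\quad\Psi_i:=\varphi_{Z_i},\quad\Psi:=\sum_i\Psi_i.$$

Then $0\in Z_i$, $\Psi_i\ge0$, and $\Psi$ is the support function of $Z-\mathbf u^\sigma$. An item is *best for $i$ at $\mathbf z$* if it maximizes $\langle\mathbf z,\mathbf w_{ij}\rangle$ over $\mathbb J_i$. The *forms* of user $i$ are the functions $\langle\mathbf w_{ij}-\mathbf w_{ij'},\cdot\rangle$ with $j<j'$ in $\mathbb J_i$. A vector is *generic* if no form vanishes at it.

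## 4. The Proposed Algorithm and Theoretical Guarantees

A predictor guesses an assignment, and a test examines it. The test either exposes a face of $Z$ containing $\mathbf u^*$, or finds a user for whom the guess is probably wrong. The predictor can be wrong only a limited number of times.

### 4.1. Algorithmic Design

Throughout, $\zeta$ is the failure probability allowed for a single sample. It is fixed in Section A.2.

*4.1.1. Testing an Assignment.* Suppose that (3.2) holds, that the last unit vector $\mathbf e_D$ lies in $\mathcal L$, and that $P\subset Z-\mathbf u^\sigma$ is a polytope containing $0$. Let $\tilde{\mathbf u}$ be the $\prec$-least point of $\mathbf u^\sigma+P$, and set

$$\mathcal C:=\begin{cases}\{\mathbf u\in\mathbf u^\sigma+\mathcal L:\mathbf u\prec\tilde{\mathbf u}\},&F(\tilde{\mathbf u})<\infty,\\ (\mathbf u^\sigma+\mathcal L)\cap\operatorname{dom}F,&F(\tilde{\mathbf u})=\infty.\end{cases}$$

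A *separator for $P$* is a vector $\mathbf z\in\mathcal L\setminus\{0\}$ with $\langle\mathbf z,\mathbf u-\mathbf u^\sigma\rangle\ge\varphi_P(\mathbf z)$ for all $\mathbf u\in\mathcal C$. The central node needs only $F$, $P$, $\mathbf u^\sigma$ and $\mathcal L$ to choose one.

Let $0\le\kappa<1/(D+1)$. A point is a *$\kappa$-center* of $\mathbf z_1,\dots,\mathbf z_n$ if, for every index set $S$ with $|S|\ge(1-\kappa)n$, it is a convex combination of $(\mathbf z_l)_{l\in S}$ with all coefficients at most $1/((1-(D+1)\kappa)n)$. Separators and centers exist by Lemmas A.1 and A.2.

> **Algorithm 1** (test of $\sigma$)
>
> **Input:** $\sigma$, and $\delta$ such that $1/\delta$ is an integer larger than $22D$. Set $n=\lceil\delta^{-1}\log_2I\rceil$ and $\rho=\delta^2/(D+1)$. Let $s$ be the least multiple of $1/\rho$ with $2(2IJ+1)^{D+1}e^{-2s\rho^2}\le\zeta$. Give every user weight 1.
>
> **Step 1:** For $l=1,\dots,n$, let $\pi$ be the normalized weights, draw $i_1,\dots,i_s$ independently from $\pi$, and form
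> $$P_S:=\frac1s\sum_{r\in S}\frac{Z_{i_r}}{\pi_{i_r}}\quad(S\subset\{1,\dots,s\}),\qquad P:=\bigcap_{|S|=(1-\rho)s}P_S.$$
> Choose a separator $\mathbf z_l$ for $P$ and set $t_l=\varphi_P(\mathbf z_l)$. Double the weights of the users in $V_l:=\{i:\delta\Psi_i(\mathbf z_l)>\pi_it_l\}$.
>
> **Step 2:** If at least $n/2$ of the $t_l$ are positive, let $\mathcal K$ be the set of their indices and rescale these $\mathbf z_l$ so that $t_l=1$. Otherwise, let $\mathcal K$ consist of at least $n/4$ indices with $t_l=0$ whose $\mathbf z_l$ lie strictly on one side of a hyperplane through $0$.
>
> **Output:** a $16\delta$-center $\bar{\mathbf z}$ of $(\mathbf z_l)_{l\in\mathcal K}$.

*4.1.2. A Predictor for General Data.* A predictor proposes $\sigma$, receives a user $i$ as a *report*, and proposes again. The report is *valid for* a generic vector $\mathbf z^\circ$ if $\sigma_i$ is not best for $i$ at $\mathbf z^\circ$.

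Both predictors use the following construction. Take a subspace $\mathcal M$ of dimension $r\ge1$ and a uniform sample from a set $U$ of users. The kernels of the sampled forms that are nonzero on $\mathcal M$, together with $r$ coordinate hyperplanes of $\mathcal M$, cut $\mathcal M$ into pointed cells. The *sampled cones* are the cones generated by $r$ linearly independent extreme rays of one cell. A user *crosses* a cone if one of its forms takes both positive and negative values on it. The family is *$\varepsilon$-fine* if each cone is crossed by at most $\varepsilon|U|$ users of $U$. Lemma A.3 gives the sample size needed for this.

Let $c:=\lceil8J^2\ln(IJ/\zeta)\rceil$. A sampled cone in $\mathbb R^D$ *votes* for item $j$ of user $i$ if $j$ is best for $i$ at all its generators. If there is no such item, it *abstains*.

> **Algorithm 2** (predictor with $k$ levels)
>
> Level $l$ has a pool $U_l$, with $U_1=\mathbb I$, and a family of surviving cones. Levels with an empty pool are skipped.
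>
> **Build($l$):** Form a family of sampled cones in $\mathbb R^D$ for $U_l$, with the sample size for $\varepsilon=I^{-1/k}/3$. Then call Vote($l$).
>
> **Vote($l$):** Draw $c$ surviving cones independently and uniformly, and broadcast their generators. A user $i\in U_l$ is *decided at level $l$* if some item has at least $c/(2J)$ votes, and $\sigma_i$ is then such an item. The other users form $U_{l+1}$. If $l<k$, call Build($l+1$).
>
> Start with Build(1). On a report $i$ decided at level $l$, delete all cones of that level that vote for $\sigma_i$, and call Vote($l$).

*4.1.3. A Predictor for Sparse Data.* Fix a pair $e$ of items $j<j'$. Consider only the users with $j,j'\in\mathbb J_i$, and only their forms $\mathbf a_i=\mathbf w_{ij}-\mathbf w_{ij'}$. These vectors lie in a coordinate subspace $\mathcal M_e$ of dimension at most $2q+2$.

In the *game for $e$*, a player proposes $\mathbf z\in\mathcal M_e$ and receives some $\mathbf a\in\{\pm\mathbf a_i\}$ with $\langle\mathbf a,\mathbf z\rangle\le0$. A convex set $\mathcal O$, initially $\mathcal M_e$, is then intersected with $\{\langle\mathbf a,\cdot\rangle>0\}$. The player runs Clear($\mathcal M_e$).

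> **Algorithm 3** (Clear($\mathcal M$))
>
> **Step 1:** Let $U$ contain all users of the game. While $\dim\mathcal M\ge1$, $U\ne\emptyset$ and $\mathcal O\cap\mathcal M\neq\emptyset$, do the following.
>
> (a) Form sampled cones in $\mathcal M$ for $U$, with the sample size for $\varepsilon=1/2$ and failure probability $1/2$. Broadcast them and count the crossings. Repeat until the family is $\frac12$-fine, at most $\lceil\log_2(1/\zeta)\rceil$ times.
>
> (b) Call Clear on the linear span of every facet of every cone.
>
> (c) If $\mathcal O\cap\mathcal M\ne\emptyset$, choose a cone containing it, and keep in $U$ only the users that cross this cone.
>
> **Step 2:** If $\mathcal O\cap\mathcal M\ne\emptyset$, propose one of its points and process the reply.

The sparse predictor combines copies of these games. After reports $i_1,\dots,i_t$, a *history for $e$* is a sequence of nonzero signs that the forms for $e$ of these users take at some common point. Every history has its own copy of the game.

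A copy with current proposal $\mathbf z$ predicts $+$ for $\mathbf a_i$ if $\langle\mathbf a_i,\mathbf z\rangle\ge0$, and $-$ otherwise. When a history is extended by a sign for $\mathbf a_i$, its copy is cloned. If the new sign differs from the prediction, the clone records a *mistake*, receives $\mathbf a_i$ multiplied by the new sign as its reply, and runs on to its next proposal.

An *expert* is a sequence of nonzero signs taken by all forms of $i_1,\dots,i_t$ at some point for which all $t$ reports are valid. It contains one history per pair. Its weight is $\vartheta^\mu$, where $\vartheta:=1/(8J^3)$ and $\mu$ is the total number of mistakes of these histories.

For each user, the copies of an expert predict all pairwise comparisons. The expert votes for the item that wins all its comparisons, or for $\min\mathbb J_i$ if there is none. The predictor draws $c$ experts independently in proportion to their weights and broadcasts the proposals of their copies. Each $\sigma_i$ is an item with the most votes.

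*4.1.4. The Complete Algorithm.* Let $B$ be the bound of Lemma A.5 or Lemma A.6, according to the predictor used, and set $1/\delta=220D^2(D+1)B$.

> **Algorithm 4** (exact distributed allocation)
>
> **Step 1:** While $\mathbf e_D\in\mathcal L$, start a new predictor and perform the following *stage*.
>
> (a) Obtain $\sigma$ from the predictor, and $\bar{\mathbf z}$ from Algorithm 1.
>
> (b) If $\Psi(\bar{\mathbf z})>0$, report user $i$ with probability $\Psi_i(\bar{\mathbf z})/\Psi(\bar{\mathbf z})$ and return to (a).
>
> (c) Otherwise, keep in each $\mathbb J_i$ only the best items at $\bar{\mathbf z}$, replace $\mathcal L$ by $\mathcal L\cap\bar{\mathbf z}^\perp$, and end the stage.
>
> **Step 2:** Collect the users with $|\mathbb J_i|>1$ and the sum of the remaining vectors of all other users. Minimize $F$ over $Z$ at the central node, and send the collected users their allocations.
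>
> Abort if a stage needs more than $B$ tests, if Step 2 would collect more than $d+1$ users, or if some instruction cannot be carried out.

### 4.2. Theoretical Guarantees

**Theorem 4.1** (Exact solution). *There is an absolute constant $C$ with the following property. Let Assumption 3.1 hold, let the instance be $q$-sparse, and put*

$$N_0:=\min\Big\{\Lambda^{Cq^4},\ \min_{k=1,2,\dots}I^{1/k}\Lambda^{Ck}\Big\}.\tag{4.1}$$

*For any distribution of the users over any number of nodes, Algorithm 4, with the predictor attaining the minimum, stops within $N_0$ rounds. With probability at least $7/10$, it returns an optimal solution of (1.1) in which all but at most $d+1$ users receive a single item. With the $k$-level predictor, at most $\Lambda^{Ck}$ rounds require a pass over the local data.*

**Remark 4.1.** The choice $k=\lceil\sqrt{\ln I/\ln\Lambda}\,\rceil$ gives

$$N_0\le\Lambda^C\exp\big((C+1)\sqrt{\ln I\,\ln\Lambda}\big).$$

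This is $I^{o(1)}$ whenever $d+J=I^{o(1)}$.

**Theorem 4.2** (Certified saddle point). *Suppose that $L$ has a saddle point. Algorithm 4, followed by the procedure of Section A.3 and restarted on failure, returns only saddle points. It returns one within $N$ rounds with probability at least $1-2^{-\lfloor N/N_0\rfloor}$.*

**Remark 4.2.** Under the assumptions of [9], one may alternate these rounds with those of B-PDHG. After $2N$ rounds, the gap is at most that of $N$ iterations of B-PDHG, and it is zero with probability at least $1-2^{-\lfloor N/N_0\rfloor}$. In expectation, the bound of [9, Theorem 4.1] is therefore multiplied by $2^{-\lfloor N/N_0\rfloor}$, with $N_0$ independent of the numerical data.

Call a method *price-directive* if, in each round, it announces one price vector and learns only the total cost and consumption of the best responses at each node. Dual subgradient, bundle, cutting plane and Dantzig–Wolfe methods are of this type. A standard resisting-oracle argument shows that they cannot attain (4.1).

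**Proposition 4.1.** *Suppose that some node holds $n$ users. No deterministic price-directive method returns an exact multiplier within $n-2$ rounds on all strictly feasible instances with $J=2$, $K=1$ and no fairness term.*

## 5. Applications

The constants in (4.1) are large, and we report no numerical experiments.

**5.1. The Test Problems of [9].** In the synthetic problem with $h=\|\cdot\|^2$, the matrices $M_i$ and $\mathfrak R_i$ are diagonal, so $d=2J$ and $q=2$. In the financial asset problem with $h=\|\cdot\|_1$, each institute has two resource rows and one fairness row, so $d=3J$ and $q=3$. Both are solved exactly in $(J\ln(3I))^{O(1)}$ expected rounds, for arbitrary feasible values of their coefficients.

**5.2. Least Absolute Deviations.** Give user $i$ two items with costs $\pm c_i$ and fairness vectors $\pm\mathbf a_i\in\mathbb R^d$. Let $K=0$, $\alpha=\beta=1$, $\mathbf p=0$, and let $h$ be the indicator of $\{0\}$. The dual problem is to minimize $\sum_i|c_i-\langle\mathbf a_i,\gamma\rangle|$, and a saddle point exists by linear programming duality. Hence an exact minimizer is found with $(d\ln(3I))^{O(k)}$ passes over the data and $I^{1/k}(d\ln(3I))^{O(k)}$ communicated numbers per node, in expectation.

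## 6. Conclusion

For the fair allocation model (1.1), the $O(1/N)$ guarantee can be strengthened to exact termination by a randomized algorithm whose round bound is independent of the numerical data. The bound is polylogarithmic in $I$ for bounded $q$, and subpolynomial in $I$ whenever $d+J=I^{o(1)}$. We leave open whether a bound polynomial in $d$, $J$ and $\log I$ holds for dense data, and whether the central computation can be made efficient.

## Appendix A. Proofs of the Main Results

### A.1. Preliminaries

Besides Carathéodory's theorem and Hoeffding's inequality, we use three standard facts.

**(F1)** (Helly) A finite family of convex sets in $\mathbb R^D$ with empty intersection has a subfamily of at most $D+1$ sets with empty intersection.

**(F2)** Any $n$ affine functions on $\mathbb R^r$ realize at most $\sum_{l\le r}2^l\binom nl\le(2n+1)^r$ sign vectors in $\{-,0,+\}^n$.

**(F3)** Start with unit weights on $\mathbb I$. In each of $n\ge\delta^{-1}\log_2I$ steps, double the weights on a set of relative weight at most $2\delta$. Then each user is doubled at most $4\delta n$ times. Indeed, $a$ doublings imply $2^a\le I(1+2\delta)^n$.

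In the lemmas below, (3.2) holds, $\mathbf e_D\in\mathcal L$, and the vectors $\mathbf w_{ij}$ of each user are distinct.

**Lemma A.1.** *Every polytope $P$ with $0\in P\subset Z-\mathbf u^\sigma$ has a separator. Every separator $\mathbf z$ satisfies $\langle\mathbf z,\mathbf u^*-\mathbf u^\sigma\rangle\ge\varphi_P(\mathbf z)$.*

*Proof.* The set $\mathcal C$ is disjoint from $\mathbf u^\sigma+P$ by the choice of $\tilde{\mathbf u}$. If $F(\tilde{\mathbf u})=\infty$, then $\mathcal C$ is convex and contains $\mathbf u^*$.

Let $F(\tilde{\mathbf u})<\infty$, and consider a proper convex combination of two points of $\mathcal C$. If one of them has a value of $F$ below $F(\tilde{\mathbf u})$, so does the combination. Otherwise both precede $\tilde{\mathbf u}$ in the lexicographic order of coordinates. The combination then does so too, and its value of $F$ is at most $F(\tilde{\mathbf u})$. Thus $\mathcal C$ is convex. It contains $\tilde{\mathbf u}-\theta\mathbf e_D$ for all $\theta>0$. Since $\tilde{\mathbf u}\in Z$, either $\mathbf u^*\prec\tilde{\mathbf u}$ or $\mathbf u^*=\tilde{\mathbf u}$, so $\mathbf u^*$ lies in the closure of $\mathcal C$.

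In both cases, the separation theorem in $\mathbf u^\sigma+\mathcal L$ gives a separator, and its inequality extends to the closure of $\mathcal C$. □

**Lemma A.2.** *For $0\le\kappa<1/(D+1)$, any $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^D$ have a $\kappa$-center.*

*Proof.* For each admissible $S$, the convex combinations allowed in the definition form a convex set. Any $D+1$ admissible index sets share at least $(1-(D+1)\kappa)n$ indices. The mean over the shared indices lies in all $D+1$ convex sets. Now apply (F1). □

**Lemma A.3.** *Sampled cones formed from $\nu$ distinct hyperplanes in an $r$-dimensional space cover that space, and there are at most $(2\nu)^{r^2}$ of them. With $s=\lceil\varepsilon^{-1}(r^2\ln(2IJ^2+1)+\ln(1/\zeta))\rceil$ independent draws, they are $\varepsilon$-fine with probability at least $1-\zeta$.*

*Proof.* Each closed cell is pointed and full-dimensional. By Carathéodory's theorem, it is covered by the cones generated by $r$ independent extreme rays. Each ray lies on a line cut out by $r-1$ hyperplanes, so there are at most $2\nu^{r-1}$ rays. This gives the count.

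No sampled user crosses a sampled cone. The set of users crossing any cone with $r$ generators is determined by the signs of at most $IJ^2$ forms at $r$ points. By (F2), there are at most $(2IJ^2+1)^{r^2}$ such sets. Each one with more than $\varepsilon|U|$ users is missed by the sample with probability at most $e^{-\varepsilon s}$. □

The next lemma is the main estimate. Its error is relative to $\Psi$, which is why the scale of the data never enters.

**Lemma A.4.** *Each sample in Algorithm 1 fails, in the sense defined below, with probability at most $\zeta$. If none fails, then $\bar{\mathbf z}\in\mathcal L\setminus\{0\}$ and*

$$\varphi_Z(\bar{\mathbf z})-\langle\bar{\mathbf z},\mathbf u^*\rangle\le22D\delta\,\Psi(\bar{\mathbf z}).\tag{A.1}$$

*Proof.* Fix an iteration. For $\mathbf z\in\mathbb R^D$ and $\theta\ge0$, let $A(\theta)$ be the $\pi$-measure of $\{i:\Psi_i(\mathbf z)>\theta\pi_i\}$, and let $\hat A(\theta)$ be the fraction of the sample in this set. The set is determined by the signs of at most $IJ$ linear functions of $(\mathbf z,\theta)$. By (F2) and Hoeffding's inequality, with probability at least $1-\zeta$,

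$$|A(\theta)-\hat A(\theta)|\le\rho\quad\text{for all }\mathbf z,\theta.$$

The sample *fails* otherwise. Assume that it does not fail. We have $\int_0^\infty A(\theta)\,d\theta=\Psi(\mathbf z)$. Moreover, for every $S$,

$$\varphi_{P_S}(\mathbf z)=\frac1s\sum_{r\in S}\frac{\Psi_{i_r}(\mathbf z)}{\pi_{i_r}}\ge\int_0^\infty\Big(\hat A(\theta)-\frac{s-|S|}{s}\Big)_+d\theta,\tag{A.2}$$

with equality when $S$ omits the largest terms.

*The polytope $P$ is an inner approximation.* The equality case of (A.2) gives

$$\varphi_P(\mathbf z)\le\int_0^\infty(\hat A(\theta)-\rho)_+d\theta\le\Psi(\mathbf z)\quad\text{for all }\mathbf z.$$

Hence $0\in P\subset Z-\mathbf u^\sigma$. By Lemma A.1,

$$\langle\mathbf z_l,\mathbf u^*-\mathbf u^\sigma\rangle\ge t_l\ge0.\tag{A.3}$$

*It is accurate apart from a set of small weight.* Take $\mathbf z=\mathbf z_l$. The sets $P_S$ that define $P$ and the half-space $\{\langle\mathbf z_l,\cdot\rangle>t_l\}$ have no common point. All $P_S$ contain $0$. By (F1), therefore, the intersection of at most $D$ of them already misses the half-space.

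Let $S'$ be the intersection of their index sets, so that $|S'|\ge(1-D\rho)s$. Since $0\in Z_i$ for all $i$, the polytope $P_{S'}$ lies in each of them. Thus (A.2) and $(D+1)\rho=\delta^2$ yield

$$t_l\ge\varphi_{P_{S'}}(\mathbf z_l)\ge\int_0^\infty(A(\theta)-\delta^2)_+d\theta.$$

If $t_l>0$, it follows that

$$\sum_i\min\{\Psi_i(\mathbf z_l),\pi_it_l/\delta\}=\int_0^{t_l/\delta}A(\theta)\,d\theta\le(1+\delta)t_l.$$

Looking separately at the terms inside and outside $V_l$, we obtain

$$\pi(V_l)\le2\delta,\qquad\sum_{i\notin V_l}\Psi_i(\mathbf z_l)\le(1+\delta)t_l.\tag{A.4}$$

If $t_l=0$, right continuity of $A$ gives $\pi(V_l)=A(0)\le\delta^2$, and $\Psi_i(\mathbf z_l)=0$ outside $V_l$. So (A.4) holds in this case too.

*The center removes the exceptional users.* Step 2 is possible, because some hyperplane through $0$ avoids all the nonzero vectors $\mathbf z_l$. Rescaling preserves (A.3) and (A.4). All $l\in\mathcal K$ now have the same value $t_l=t\in\{0,1\}$.

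By (F3), each user lies in at most $4\delta n\le16\delta|\mathcal K|$ of the sets $V_l$. For user $i$, apply the definition of the center with $S=\{l\in\mathcal K:i\notin V_l\}$. Convexity and nonnegativity of $\Psi_i$ give

$$\Psi_i(\bar{\mathbf z})\le\frac{1}{(1-16(D+1)\delta)|\mathcal K|}\sum_{l\in\mathcal K:\ i\notin V_l}\Psi_i(\mathbf z_l).$$

Summing over $i$ and using (A.4), we get $\Psi(\bar{\mathbf z})\le(1+\delta)t/(1-16(D+1)\delta)$. The point $\bar{\mathbf z}$ is a convex combination of the $\mathbf z_l$, so it lies in $\mathcal L$. By (A.3) and $D\ge3$,

$$\langle\bar{\mathbf z},\mathbf u^*-\mathbf u^\sigma\rangle\ge t\ge(1-22D\delta)\Psi(\bar{\mathbf z}).$$

This is (A.1). If $t=1$, the first inequality shows that $\bar{\mathbf z}\ne0$. If $t=0$, this follows from the choice of $\mathcal K$. □

A *committee* of $c$ cones or experts *fails* if, for some $(i,j)$, its share of votes for item $j$ of user $i$ exceeds the expected share by more than $1/(4J)$. This has probability at most $IJe^{-c/(8J^2)}\le\zeta$. A construction of cones *fails* if it does not produce a family of the required fineness. This also has probability at most $\zeta$.

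**Lemma A.5.** *Let $M=\lceil4JD^2\ln(2IJ^2+2D)\rceil$ and $B=(M+1)^k$. Suppose that nothing fails and all reports are valid for one generic $\mathbf z^\circ$. Then Algorithm 2 always produces an assignment and receives at most $B-1$ reports.*

*Proof.* A cone votes for at most one item of a user, since its generators span $\mathbb R^D$ and the items are distinct. It does vote if the user does not cross it. For an undecided user, more than half of the committee abstains. Counting abstentions gives $|U_{l+1}|\le2\varepsilon|U_l|$. Thus $|U_{k+1}|\le(2/3)^k<1$, and every user is decided.

Every newly built family has a cone containing $\mathbf z^\circ$. That cone votes only for items that are best at $\mathbf z^\circ$, so no valid report deletes it. On the other hand, a report at level $l$ deletes at least a fraction $1/(2J)-1/(4J)$ of the survivors. By Lemma A.3 with $\nu\le IJ^2+D$, a level receives at most $M$ reports between two builds.

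Let $a_l$ count the reports at level $l$ since its last build, with $a_l=0$ for a skipped level. A report increases one counter and resets the later ones. Hence $(a_1,\dots,a_k)\in\{0,\dots,M\}^k$ increases lexicographically, which proves the bound. □

**Lemma A.6.** *For a $q$-sparse instance, Clear($\mathcal M_e$) makes at most $H=\Lambda^{O(q^3)}$ proposals and uses at most $\Lambda^{O(q^3)}\ln(2/\zeta)$ rounds. Let $B=1+\lceil2J^3H\ln(8J^3)\rceil$. Suppose that nothing fails and all reports are valid for one generic $\mathbf z^\circ$. Then the sparse predictor always produces an assignment and receives at most $B-1$ reports.*

*Proof.* We show by induction on $\dim\mathcal M$ that Clear($\mathcal M$) ends with $\mathcal O\cap\mathcal M=\emptyset$. If $\mathcal M=\{0\}$, any reply excludes $0$.

Let $\dim\mathcal M\ge1$. After Step 1(b), the convex set $\mathcal O\cap\mathcal M$ meets the span of no facet. If it is nonempty, it therefore lies in the interior, relative to $\mathcal M$, of a cone, and Step 1(c) is possible. The form of each user removed there has a constant sign, possibly zero, on $\mathcal O\cap\mathcal M$. When Step 2 makes a proposal, all users have been removed. The reply is nonpositive at the proposal, and hence on all of $\mathcal O\cap\mathcal M$. This set becomes empty.

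The loop runs at most $1+\log_2I$ times. Each sample has size $\Lambda^{O(1)}$, so Lemma A.3 bounds the number of facets by $\Lambda^{O(q^2)}$. The recursion has depth at most $2q+2$. This proves the first claim.

In the copy for a history, $\mathcal O$ contains every point of $\mathcal M_e$ that realizes the history. The copy therefore never finishes, always has a current proposal, and makes at most $H$ mistakes. The signs at $\mathbf z^\circ$ always form an expert, and its weight is at least $\vartheta^{J^2H}$.

Consider a report $i$. Experts holding at least a fraction $1/J-1/(4J)$ of the total weight voted for $\sigma_i$. Every new expert extends an old one by signs for the forms of $i$. The extensions of an old expert that contradict at least one of its predictions have, relative to its weight, a total weight of at most

$$(1+\vartheta)^{J^2}-1\le\frac1{4J}.$$

The extension that agrees with all predictions has unchanged weight. If the old expert voted for $\sigma_i$, however, this extension is not an expert. Either it makes $\sigma_i$ the best item, or it has no best item and is not realized by any point.

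The total weight, initially 1, is thus multiplied by at most $1-\frac3{4J}+\frac1{4J}=1-\frac1{2J}$. After $t$ reports, $\vartheta^{J^2H}\le e^{-t/(2J)}$, so $t\le B-1$. □

### A.2. Proof of Theorem 4.1

*Proof.* **Tie-breaking.** Consider any $D$ triples $(i,j,j')$ for which the differences $\xi_{ij}-\xi_{ij'}$ are linearly independent functions of $\xi$. The first $D-1$ coordinates of the corresponding vectors $\mathbf w_{ij}-\mathbf w_{ij'}$ satisfy a nontrivial linear relation. Fix one such relation, independently of $\xi$, and require that the last coordinates violate it. Require also that $\xi_{ij}\ne\xi_{ij'}$ for all $i$ and $j\ne j'$.

There are at most $2(IJ^2)^D$ requirements, and each excludes one nontrivial linear equation in $\xi$. All of them hold with probability at least $9/10$. We condition on such a $\xi$.

**One stage.** Assume (3.2) at the start of a stage. Write $\mathbf u^*$ as a convex combination of at most $D+1$ vertices of $Z$. One of them, $\mathbf u^\circ$, has a coefficient of at least $1/(D+1)$. Choose a generic $\mathbf z^\circ$ in the interior of the normal cone of $Z$ at $\mathbf u^\circ$. Let $\sigma_i^\circ$ be the unique best item of $i$ at $\mathbf z^\circ$, so that $\mathbf u^\circ=\sum_i\mathbf w_{i\sigma^\circ_i}$. These objects stay fixed during the stage.

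Consider a test of $\sigma$ in which no sample fails. The affine function $\varphi_Z(\bar{\mathbf z})-\langle\bar{\mathbf z},\cdot\rangle$ is nonnegative on $Z$. Hence (A.1) gives

$$\sum_i\Big(\max_{j\in\mathbb J_i}\langle\bar{\mathbf z},\mathbf w_{ij}\rangle-\langle\bar{\mathbf z},\mathbf w_{i\sigma_i^\circ}\rangle\Big)=\varphi_Z(\bar{\mathbf z})-\langle\bar{\mathbf z},\mathbf u^\circ\rangle\le22D(D+1)\delta\,\Psi(\bar{\mathbf z}).$$

All terms on the left are nonnegative, and the term of a user with $\sigma_i=\sigma_i^\circ$ equals $\Psi_i(\bar{\mathbf z})$. If $\Psi(\bar{\mathbf z})>0$, the report is therefore invalid for $\mathbf z^\circ$ with conditional probability at most

$$22D(D+1)\delta=\frac1{10DB}.\tag{A.5}$$

Suppose that nothing fails and all reports are valid. By Lemma A.5 or A.6, one of the first $B$ tests has $\Psi(\bar{\mathbf z})=0$. By (A.1), $\mathbf u^*$ then lies in the face of $Z$ exposed by $\bar{\mathbf z}$. That face is the sum of the exposed faces of the summands in (3.1), so Step 1(c) preserves (3.2). Since $\bar{\mathbf z}\in\mathcal L\setminus\{0\}$, the dimension of $\mathcal L$ drops. There are thus at most $D$ stages.

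**The last step.** Now $\mathbf e_D\notin\mathcal L$. Put $j_i=\min\mathbb J_i$, and suppose that there are $D$ pairs $(i,j)$ with $j\in\mathbb J_i\setminus\{j_i\}$. Their differences $\xi_{ij}-\xi_{ij_i}$ are linearly independent functions of $\xi$. By the tie-breaking requirement, some linear combination of the vectors $\mathbf w_{ij}-\mathbf w_{ij_i}\in\mathcal L$ is a nonzero multiple of $\mathbf e_D$. This is a contradiction.

Hence at most $D-1=d+1$ users have more than one item. In Step 2 the central node knows $Z$ exactly. Since $\mathbf u^*\in Z$, it finds an optimal solution.

**Rounds and probability.** Let $a=k$ for the general predictor and $a=q^4$ for the sparse one. Then $B$, $1/\delta$ and $n$ are at most $\Lambda^{O(a)}$, and the abort rules allow at most $DB$ tests and proposals. The costs are as follows.

- A test draws $n$ samples and takes $O(nsJ)=\Lambda^{O(a)}\ln(2/\zeta)$ rounds.
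- A proposal of Algorithm 2 needs at most $k$ families and $k$ committees. Drawing the families takes $I^{1/k}\Lambda^{O(k)}\ln(2/\zeta)$ rounds. Once the nodes have listed their pool members, each of these rounds touches at most one user. Broadcasting and evaluating the committees takes $O(kcD)$ rounds.
- For the sparse predictor, (F2) bounds the number of histories by $J^2(2B+1)^{2q+2}=\Lambda^{O(q^4)}$. Advancing a copy costs no more than a full run of Clear, and a committee takes $O(cJ^2)$ rounds.

The total number of samples, constructions and committees that can fail is at most some $E=\Lambda^{O(a)}$, which does not depend on $\zeta$. Choose $\zeta=1/(10E)$. The costs above then give (4.1) and the bound on the number of passes.

A run can go wrong only through a bad $\xi$, a first failure, or a first invalid report. By the choice of $\zeta$ and by (A.5), each of these has probability at most $1/10$. □

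### A.3. Proof of Theorem 4.2

*Proof.* Let $X$ be the output of Algorithm 4, and put $\mathbf y=\sum_i\mathfrak R_i^\top\mathbf x_i-\mathbf p$. The central node checks feasibility from the aggregates. Define the convex sets

$$\mathcal N_0:=\Big\{(\eta,\gamma):\eta\ge0,\ \eta^\top\Big(\sum_iM_i^\top\mathbf x_i-\mathbf b\Big)=0,\ -\gamma\in\partial(\beta h)(\mathbf y)\Big\},$$

$$\mathcal N_i:=\{(\eta,\gamma):\mathbf x_i\text{ minimizes }\langle\alpha\mathbf c_i+M_i\eta-\mathfrak R_i\gamma,\cdot\rangle\text{ over }\Delta\},\qquad i\in\mathbb I.$$

For feasible $X$, the point $(X,\mathbf y,\eta,\gamma)$ is a saddle point exactly when $(\eta,\gamma)$ lies in all these sets. If $X$ is optimal and $L$ has a saddle point, their intersection is nonempty.

We find a point of the intersection by weight doubling. Set $\delta=1/(5(D+1))$ and $n=\lceil\delta^{-1}\log_2I\rceil$. Let $s$ be the least integer with $(2IJ^2+1)^de^{-2\delta s}\le1/(10n)$, and start with unit weights. In step $l\le n$, draw $s$ users in proportion to their weights. Choose a point $\lambda_l$ in $\mathcal N_0$ and in the sets of all drawn users, and double the weights on $\{i:\lambda_l\notin\mathcal N_i\}$.

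By (F2), there are at most $(2IJ^2+1)^d$ sets of this form, and the one that is doubled is missed by the sample. With probability at least $9/10$, all doubled sets therefore have relative weight at most $2\delta$. By (F3), each $\mathcal N_i$ then contains at least $(1-4\delta)n$ of the points $\lambda_l$. A $4\delta$-center of these points lies in every $\mathcal N_i$ and in $\mathcal N_0$.

One more round checks these memberships, and the point is returned only if the check succeeds. Any unsuccessful attempt is restarted. The procedure takes $\Lambda^{O(1)}$ rounds, which are absorbed into $N_0$ by enlarging $C$. Each independent attempt succeeds with probability at least $0.7\cdot0.9>1/2$. □

### A.4. Proof of Proposition 4.1

*Proof.* Give zero data to all users on the other nodes, and set $\alpha=1$ and $b=1/2$. Each of the $n$ users has a null item, and a second item with consumption $a_i>0$ and cost $-a_i\theta_i$. Here $\sum_ia_i=1$ and $\theta_i\in(0,2)$. The dual function is $-\eta/2-\sum_ia_i(\theta_i-\eta)_+$.

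The adversary maintains a group of unspecified users, with total consumption $a>1/2$ and weighted mean threshold $\bar\theta$. It also maintains an open interval around $\bar\theta$ that contains no announced price and will contain all thresholds of the group. The answers so far depend on the group only through $a$ and $\bar\theta$. Initially the group has all $n$ users, $a=\bar\theta=1$, and the interval is $(0,2)$.

If the next price equals $\bar\theta$, the adversary specifies one user, with a different threshold in the interval. It takes the consumption of this user so small that the remaining total exceeds $1/2$ and the remaining mean stays in the interval. The new mean differs from the price. In every case, the adversary then shrinks the interval to exclude the price, and answers.

Treat the output as one more price. After at most $n-2$ rounds and the output, the group is still nonempty. Give all its members the threshold $\bar\theta$. Since $a>1/2$, the unique maximizer of the dual function is $\bar\theta$, and it differs from the output. □
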